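# Sample size limits for node selection in network classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers for brain networks are often used to name a small set of nodes responsible for the difference between two populations. We determine how many subjects this requires when at most $G$ of $N$ nodes are active and the edge weights are Gaussian with an unknown, well-conditioned covariance. The conditions we obtain are necessary and sufficient up to constants. When the total signal is of constant size and shared evenly among the nodes, the smaller class needs only about $G^{3/2}$ subjects, which can be too few for any classifier to beat guessing. The total number of subjects, however, must be of order $G^2$ regardless of signal strength. This barrier is caused by the unknown dependence between edges, and over all bounded condition numbers it lies exactly at $\binom G2$. We also give a polynomial-time method that needs no irrepresentability condition and is nearly optimal among efficient methods under the planted clique conjecture.

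*Keywords:* graph classification, variable selection, minimax lower bounds, unknown covariance, planted clique.

## 1. Introduction

In many neuroimaging studies, each subject contributes a weighted network on a common set of $N$ brain regions, together with a label such as a diagnosis. A classifier is trained on these networks, but the scientific output is usually a list of regions. Arroyo Relión, Kessler, Levina and Taylor (2019) formalized this goal by calling a node *active* if some edge incident to it has a non-zero coefficient, and proposed an overlapping group lasso to find such nodes. Other approaches to structured network predictors include signal subgraphs (Vogelstein et al., 2013), Bayesian node selection (Guha and Rodriguez, 2021), community-based groups (Kessler, Levin and Levina, 2022) and sparse low-rank penalties (Brzyski et al., 2026).

The guarantee of Arroyo Relión et al. (2019) assumes an irrepresentability condition and $n\gtrsim G^2\log N$ subjects, where $G$ is the number of active nodes. Their error bound ensures that no active node is missed once each node's coefficients have squared norm of order $G^2\log N/n$. These requirements come from estimating all $\binom G2$ coefficients. Naming the nodes takes only about $G\log N$ bits, so one may hope that far fewer subjects would do. The question matters because studies typically have around a hundred subjects.

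Existing limits for variable selection do not answer it. Those for regression and discriminant analysis (Wainwright, 2009; Kolar and Liu, 2015) concern individual coefficients, whereas a node can be detectable even when none of its edges is. Pooling weak coordinates is well understood for disjoint groups (Kolar, Lafferty and Wasserman, 2011) and for planted submatrices (Butucea, Ingster and Suslina, 2015; Hajek, Wu and Xu, 2017), where computational barriers also appear (Ma and Wu, 2015). These results assume independent noise. Connectome edges are dependent, and their covariance is unknown.

The closest work on unknown covariance concerns the variance explained by $d$ predictors. Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that not knowing the covariance makes this quantity much harder to estimate. With a bounded condition number and a fixed accuracy, their bounds have the form $d^{1-c}$, and the latter paper shows that sublinear sample sizes suffice. We need a bound that reaches $n\approx d$ while the condition number stays bounded, and we obtain it by a different argument.

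Our goal is to find the exact order of the sample size for node selection. We show that the factor $G^2\log N$ in the signal requirement can be lowered to $\sqrt{G\log N}+\log N$, and no further. In contrast, the requirement of order $G^2$ subjects cannot be removed by any method at any signal strength, although most of those subjects may be controls. For efficient methods, $\sqrt G$ is replaced by $\min(G,\sqrt N)$, up to lower-order factors.

Section 2 sets up the problem and an exhaustive selection rule, and Section 3 gives a polynomial-time algorithm. The main results are in Section 4, followed by a discussion in Section 5. All proofs are in the Appendix.

## 2. A framework for node selection with dependent edges

### 2.1. A two-class model

We identify an undirected network without self-loops with its vector of $\binom N2$ edge weights. For such a vector $B$, let $B_{(i)}$ be the entries on edges incident to node $i$, and $B_F$ the entries on an edge set $F$. For $T\subseteq[N]$, let $E(T)$ be the set of edges with both ends in $T$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

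**Assumption 1** (Gaussian classes). We observe independent networks, $n_1\ge1$ from $\mathcal N(\mu_1,\Sigma)$ and $n_{-1}\ge 1$ from $\mathcal N(\mu_{-1},\Sigma)$. The parameters are unknown, and $I\preceq\Sigma\preceq\kappa I$ for a fixed $\kappa>1$.

Let $\delta=\mu_1-\mu_{-1}$. The log-odds of the label are then affine in the network, with coefficients $B^\star=\Sigma^{-1}\delta$. This is the logistic model of Arroyo Relión et al. (2019), whose simulations use the case $\Sigma\propto I$. The active set is $\mathcal G=\{i:B^\star_{(i)}\ne0\}$.

**Assumption 2** (Node sparsity). We have $|\mathcal G|\le G$, $\|B^\star\|\le\Delta$, and $\|B^\star_{(i)}\|\ge\theta$ for all $i\in\mathcal G$.

Nothing is assumed about the signs, sizes or pattern of individual coefficients. Throughout, $3\le G\le N/2$ and $\Delta^2\ge G\theta^2$. The last condition is mild, since $G$ active nodes already force $\Delta^2\ge G\theta^2/2$. Write

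$$n=n_1+n_{-1},\qquad m=\frac{n_1n_{-1}}{n},\qquad \sigma^2=\frac1m+\frac{\Delta^2}{n}.$$

Up to a factor of two, $m$ is the size of the smaller class. The risk $\mathcal R(\hat{\mathcal G})$ of a selection rule is the supremum of $\mathbb P(\hat{\mathcal G}\ne\mathcal G)$ under Assumptions 1 and 2.

### 2.2. Selecting nodes through Mahalanobis distances

Let $\hat\delta\sim\mathcal N(\delta,\Sigma/m)$ be the difference of the class means. Let $W$ be the pooled within-class scatter matrix, which is an independent Wishart matrix with $n-2$ degrees of freedom. For an edge set $F$ with $|F|\le n-2$, define

$$H(F)=\frac1m+\hat\delta_F^\top W_{FF}^{-1}\hat\delta_F,\qquad V(F)=(n-1-|F|)\,H(F).$$

Up to an additive constant, $V(F)$ is a bias-corrected estimate of the squared Mahalanobis distance between the classes on $F$. Our first rule is

$$\hat{\mathcal G}\in\operatorname*{arg\,max}_{|T|\le G}\Big\{V(E(T))-\frac{\theta^2}{8}|T|\Big\}.\tag{2.1}$$

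## 3. The forward selection algorithm

Rule (2.1) requires an exhaustive search. The following algorithm instead grows a superset of $\mathcal G$ and then prunes it. It is a node-level version of fully corrective greedy selection (Shalev-Shwartz, Srebro and Zhang, 2010).

Given an edge set $F$, adjust the remaining edges for it by computing

$$\hat r=\hat\delta_{F^c}-W_{F^cF}W_{FF}^{-1}\hat\delta_F,\qquad W^F=W_{F^cF^c}-W_{F^cF}W_{FF}^{-1}W_{FF^c}.\tag{3.1}$$

A node $i$ not incident to $F$ receives a score $q_i$. If $G\log N\le\sqrt{N\log N}$, then $q_i$ is the sum of the $G$ largest squared entries of $\hat r_{(i)}$. Otherwise,

$$q_i=\|\hat r_{(i)}\|^2-\frac{H(F)}{n-2-|F|}\sum_{e\ni i}W^F_{ee}.$$

**Algorithm 1.** Let $L=\lceil2\kappa\log(4\kappa\Delta^2/\theta^2)\rceil$. Split each class into $L+1$ equal batches, discarding remainders. All statistics below use the sample sizes of their batch.

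1. Set $T_0=\emptyset$.
2. For $l=1,\dots,L$, compute the scores on batch $l$ with $F=E(T_{l-1})$. Form $T_l$ by adding the $\lceil32\kappa G\rceil$ highest-scoring nodes outside $T_{l-1}$, or all remaining nodes if there are fewer.
3. Using the last batch, output the nodes $i\in T_L$ with $V(E(T_L))-V(E(T_L\setminus\{i\}))\ge\theta^2/2$.

## 4. Theory

In this section, $c$, $C$ and $G_0$ are positive constants depending only on $\kappa$, and on $\epsilon$ where it appears. Let

$$\psi=\sqrt{G\log N}+\log N.$$

We first determine how much signal each node must carry.

**Theorem 1.**

(a) *Fix $\epsilon\in(0,1)$. If $n\ge(1+\epsilon)\binom G2$ and $\theta^2\ge C\psi\sigma^2$, then rule (2.1) has risk at most $1/N$.*

(b) *If $G\ge G_0$ and $\theta^2\le c\psi\sigma^2$, then every rule has risk at least $1/3$.*

The condition on $n$ in part (a) may look like an artifact of inverting $W_{FF}$. Our main result is that it is not.

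**Theorem 2.** *Fix $\alpha\in(0,1)$. Let $G\to\infty$ with $n\le\alpha\binom G2$, and let $N$, $\theta$, $\Delta$ and the class proportions vary arbitrarily.*

(a) *If*

$$\kappa>1+\frac{4\sqrt\alpha}{(1-\alpha)^2},\tag{4.1}$$

*then every rule has risk at least $1/2-o(1)$.*

(b) *For each $\xi\in(0,1)$ there is a $\kappa$, depending only on $\alpha$ and $\xi$, for which every rule misclassifies at least $G^{1-\xi}$ nodes with worst-case probability at least $1/2-o(1)$.*

Every $\kappa>1$ satisfies (4.1) for some $\alpha>0$. For example, $\kappa=2$ allows $\alpha=0.05$, and $\kappa=13$ allows $\alpha=0.5$. Hence, for large $G$ and up to constants, the active nodes can be recovered if and only if

$$m\gtrsim\frac{\psi}{\theta^2}\qquad\text{and}\qquad n\gtrsim G^2+\frac{\Delta^2\psi}{\theta^2}.\tag{4.2}$$

Also, every $\alpha<1$ satisfies (4.1) for some finite $\kappa$. So when $\theta^2/(\psi\sigma^2)\to\infty$, the threshold for recovery under all bounded condition numbers is exactly $n\sim\binom G2$.

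*Remark 1.* The barrier comes entirely from not knowing $\Sigma$. If $\Sigma$ is known, $W$ can be replaced by a simulated Wishart matrix with arbitrarily many degrees of freedom. The proof of Theorem 1(a) then needs only $m\theta^2\ge C\psi$, so one subject per class suffices for a strong signal.

*Remark 2.* Edge sparsity moves the barrier but does not remove it. Suppose $B^\star$ is also known to have at most $s\le\binom G2$ non-zero entries, with $s/G\to\infty$. The proof of Theorem 2(a) then applies to $n\le\alpha s$.

The proof of Theorem 2 uses two priors on $\Sigma$ built from a rational function $f$. The coefficient of an ambiguous node is determined by $f(0)$. The data distinguish the priors only through the values of $f$ at the eigenvalues of the subjects' Gram matrix. With fewer subjects than edges, these eigenvalues stay away from zero, and $f$ can be made negligible on all of them.

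We next consider efficient methods, allowing real arithmetic and exact Gaussian sampling. Let $\psi_{\rm c}=\min\{G\log N,\sqrt{N\log N}\}$.

**Theorem 3.**

(a) *If $m>L$, $n\ge CL^3G^2$ and $\theta^2\ge CL^{3/2}\psi_{\rm c}\sigma^2$, then Algorithm 1 runs in polynomial time and has risk at most $1/N$.*

(b) *Let $G\ge G_0$, $2\le k\le cG$ and $\theta^2\le ck\sigma^2/\log N$. Any rule with risk at most $1/3$ can be used to find, with probability at least $1/2$, a $k$-clique planted in an Erdős–Rényi graph with $N-2$ vertices and edge probability $1/2$. The reduction takes expected time polynomial in $N$ and $n$.*

The planted clique conjecture asserts that the task in (b) is impossible in polynomial time when $k\le N^{1/2-\xi}$, for any fixed $\xi>0$. Suppose it holds, and $n$ and $\Delta/\theta$ are polynomial in $N$. Then the signal requirement of Algorithm 1 is optimal among efficient methods up to a factor $N^{o(1)}$.

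Finally, we compare selection with classification.

**Proposition 1.** *Let $\Sigma=I$ and $\mu_{-1}=0$. Let $B^\star$ have independent, uniformly signed entries $\pm\binom G2^{-1/2}$ on the edges among $G$ known nodes. If $n_1=o(G^2)$, every trained classifier has expected error $1/2-o(1)$ on a balanced test population, for any number of controls.*

These models satisfy Assumption 2 with $\Delta=1$ and $\theta^2=1/G$. Table 1 summarizes our results in this setting, where the error bound of Arroyo Relión et al. (2019) calls for $G^3\log N$ subjects.

**Table 1.** Orders of the required sample sizes when $\Delta=1$, $\theta^2=1/G$ and $\log N=o(G)$. The last row assumes the planted clique conjecture and omits factors $N^{o(1)}$.

| Setting | Smaller class | All subjects |
|---|---|---|
| Known $\Sigma$ | $G^{3/2}\sqrt{\log N}$ | $G^{3/2}\sqrt{\log N}$ |
| Unknown $\Sigma$ | $G^{3/2}\sqrt{\log N}$ | $G^2$ |
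| Unknown $\Sigma$, polynomial time | $G\min(G,\sqrt N)$ | $G^2$ |

## 5. Discussion

Node selection has two separate costs. Detecting a node's signal is cheaper than estimating its coefficients, and this cost falls on the smaller class. Deciding whether the signal belongs to that node, or is inherited through dependence from other edges, takes on the order of one subject per edge of the active subgraph. This second cost can be paid with controls, provided they share the patients' covariance. Proposition 1 also shows that poor classification accuracy does not by itself imply that selected nodes are unreliable.

For a study of 124 subjects, the size of the larger dataset in Arroyo Relión et al. (2019), the condition $n>\binom G2$ corresponds to $G\le16$. Our bounds are asymptotic and worst-case, so they do not show that any reported node is wrong. They do indicate that guarantees for much larger node sets must rely on further structure in the coefficients or the covariance.

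Some questions remain open. The lower bounds extend to any model containing ours, but the upper bounds use normality and knowledge of the parameters in Assumption 2. We have not determined the exact constant in front of $\binom G2$ for a given $\kappa$, or the logarithmic factors in Theorem 3. We also do not know whether the barrier persists when a fixed fraction of the nodes may be misclassified.

## Appendix: Proofs

Lemmas 1 and 2 control increments of $V$ and yield both upper bounds. Lemmas 3 and 4 construct the rational function and the priors for Theorem 2. Lemma 5 embeds a Gaussian sequence model in our problem, which gives the remaining lower bounds.

We use three standard inequalities, each holding with probability at least $1-2e^{-t}$.

- **(F1)** If $X\sim\chi^2_k(\lambda)$, then $|X-k-\lambda|\le2\sqrt{(k+2\lambda)t}+2t$ (Birgé, 2001).
- **(F2)** If $g\sim\mathcal N(0,\Gamma)$ in $\mathbb R^k$, then $|\|g\|^2-\operatorname{tr}\Gamma|\le2\|\Gamma\|(\sqrt{kt}+t)$ (Laurent and Massart, 2000).
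- **(F3)** The singular values of a standard Gaussian $n\times d$ matrix, $n\le d$, lie within $\sqrt n+\sqrt{2t}$ of $\sqrt d$ (Davidson and Szarek, 2001).

### A.1. Upper bounds

Define the deficit of an edge set by

$$D(F)=\min_{\operatorname{supp}B\subseteq F}(B^\star-B)^\top\Sigma(B^\star-B)=\delta^\top\Sigma^{-1}\delta-\delta_F^\top\Sigma_{FF}^{-1}\delta_F.$$

Assumptions 1 and 2 give

$$\|B^\star_{F^c}\|^2\le D(F)\le\kappa\|B^\star_{F^c}\|^2,\qquad\|B^\star_{E(T)^c}\|^2\ge\tfrac12|\mathcal G\setminus T|\,\theta^2.\tag{A.1}$$

Let $B^F$ be the minimizer and put $r=\Sigma(B^\star-B^F)$, so that $r_F=0$. Let $\Sigma^F\preceq\kappa I$ be the conditional covariance of the edges in $F^c$ given those in $F$. The next lemma is the classical theory behind Rao's test for additional information (Rao, 1973; Anderson, 2003).

**Lemma 1.** *Let $|F|\le n-3$ and condition on $(\hat\delta_F,W_{FF})$. Then $\hat r\sim\mathcal N(r_{F^c},H(F)\Sigma^F)$, and $W^F$ is an independent Wishart matrix with scale $\Sigma^F$ and $n-2-|F|$ degrees of freedom. If $F'\supseteq F$, $k=|F'\setminus F|$ and $\nu=n-1-|F'|\ge1$, then*

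$$H(F')=H(F)(1+X/Y),$$

*where $X\sim\chi^2_k(\lambda)$ and $Y\sim\chi^2_\nu$ are independent and $\lambda=\{D(F)-D(F')\}/H(F)$.*

*Proof.* Let $\Gamma=\Sigma_{F^cF}\Sigma_{FF}^{-1}$ and $\hat\Gamma=W_{F^cF}W_{FF}^{-1}$. Then

$$\hat r=(\hat\delta_{F^c}-\Gamma\hat\delta_F)-(\hat\Gamma-\Gamma)\hat\delta_F.$$

By normal regression theory, the two terms and $W^F$ are conditionally independent, and $W^F$ has the stated law. The terms have laws $\mathcal N(r_{F^c},\Sigma^F/m)$ and $\mathcal N(0,\hat\delta_F^\top W_{FF}^{-1}\hat\delta_F\,\Sigma^F)$. With $R=F'\setminus F$, block inversion gives

$$H(F')-H(F)=\hat r_R^\top(W^F_{RR})^{-1}\hat r_R,\qquad D(F)-D(F')=r_R^\top(\Sigma^F_{RR})^{-1}r_R.$$

The last claim is now the distribution of Hotelling's statistic. ∎

**Lemma 2.** *Let $F\subseteq F'$, $|F'|\le n/(1+\epsilon)$, $k=|F'\setminus F|$ and $1\le t\le cn$. Put $\eta=1/(4\kappa)$ and $D=D(F)-D(F')$. With probability at least $1-8e^{-t}$, we have $H(F)\le C\sigma^2$ and*

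$$|V(F')-V(F)-D|\le\eta D+C\sigma^2(\sqrt{kt}+t).$$

*Proof.* For small $c$ we have $\nu\ge\epsilon n/3$. First apply Lemma 1 to the pair $(\emptyset,F)$, where $H(\emptyset)=1/m$ and $\lambda\le m\kappa\Delta^2$. By (F1), $X\le C(n+m\Delta^2)$ and $Y\ge\epsilon n/6$. Hence $H(F)\le C\sigma^2$.

For the pair $(F,F')$, Lemma 1 gives

$$V(F')-V(F)-D=H(F)\Big\{\frac\nu Y(X-k-\lambda)+\Big(\frac\nu Y-1\Big)(k+\lambda)\Big\}.$$

By (F1), $|\nu/Y-1|\le C\sqrt{t/n}\le\eta/2$ and $|X-k-\lambda|\le\eta\lambda/4+C(\sqrt{kt}+t)$. Since $k\le n$, the expression in braces is at most $\eta\lambda+C(\sqrt{kt}+t)$ in absolute value. Finally, $H(F)\lambda=D$. ∎

*Proof of Theorem 1(a).* Fix $T\ne\mathcal G$ with $|T|\le G$. Let $a=|\mathcal G\setminus T|$, $b=|T\setminus\mathcal G|$, $h=a+b$ and $F=E(T\cap\mathcal G)$.

Apply Lemma 2 to $(F,E(\mathcal G))$ and $(F,E(T))$ with $t=4h\log N$. This is allowed because $h\le2G$ and the signal condition implies $n\ge C\psi\Delta^2/\theta^2\ge CG\log N$. In both cases $k\le hG$, so $\sqrt{kt}+t\le4h\psi$. At most $N^h$ sets $T$ have a given $h$, so all these bounds hold together with probability at least $1-16\sum_{h\ge1}N^{-3h}\ge1-1/N$.

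Since $D(E(\mathcal G))=0$, subtracting the two bounds gives

$$V(E(\mathcal G))-V(E(T))\ge D(E(T))-2\eta D(F)-C'h\psi\sigma^2.$$

We have $\|B^\star_{F^c}\|=\|B^\star_{E(T)^c}\|$. By (A.1), the first two terms on the right therefore total at least $a\theta^2/4$. The criterion (2.1) at $\mathcal G$ exceeds its value at $T$ by at least

$$\frac{a\theta^2}4+\frac{(b-a)\theta^2}8-C'h\psi\sigma^2=h\Big(\frac{\theta^2}8-C'\psi\sigma^2\Big)>0.\qquad∎$$

*Proof of Theorem 3(a).* There are $L<n$ rounds of linear algebra, so the running time is polynomial. Each batch contains at least a fraction $1/(4L)$ of each class, so its noise level is at most $4L\sigma^2$. The hypotheses ensure that its size exceeds both $2|E(T_L)|$ and a large multiple of $\log N$.

Condition on the earlier batches, and let $F=E(T_{l-1})$ and $D=D(F)$. Write $r_{i,\mathcal G}$ for the entries of $r$ on edges joining $i$ to $\mathcal G$. We claim that, with probability at least $1-N^{-3}$, every $i\notin T_{l-1}$ satisfies

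$$\tfrac12\|r_{i,\mathcal G}\|^2-\rho\le q_i\le2\|r_{(i)}\|^2+\rho,\qquad\rho=C'L\psi_{\rm c}\sigma^2\le\theta^2/32.\tag{A.2}$$

By Lemmas 1 and 2, $\hat r-r_{F^c}$ is conditionally Gaussian with covariance at most $CL\sigma^2I$. For the first score, all its squared entries are at most $CL\sigma^2\log N$, which gives (A.2). For the second score, expand $\|\hat r_{(i)}\|^2$. The cross term is at most $\frac12\|r_{(i)}\|^2+CL\sigma^2\log N$ in absolute value. By (F2), the quadratic noise term and the subtracted correction are each within $CL\sigma^2\sqrt{N\log N}$ of $H(F)\sum_{e\ni i}\Sigma^F_{ee}$. This proves the claim.

Now $\|r\|^2\le\kappa D$, so $\sum_i\|r_{(i)}\|^2\le2\kappa D$. A node left outside $T_l$ scores no more than the average of the added nodes, which is at most $D/(8G)+\rho$. By (A.2), such a node has

$$\|r_{i,\mathcal G}\|^2\le D/(4G)+4\rho.$$

By (A.1), at most $\min(G,2D/\theta^2)$ active nodes are left outside. With $F^+=E(T_l)$, it follows that $\|r_{E(\mathcal G)\setminus F^+}\|^2\le D/2$. On the other hand,

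$$D=\langle r_{F^c},B^\star_{F^c}\rangle\le\|r_{E(\mathcal G)}\|\sqrt D.$$

Hence $\|r_{F^+}\|^2\ge D/2$. Using $B^F+r_{F^+}/\kappa$ as a candidate in the definition of $D(F^+)$ gives

$$D(F^+)\le D-\|r_{F^+}\|^2/\kappa\le\Big(1-\frac1{2\kappa}\Big)D.$$

Since $D(\emptyset)\le\kappa\Delta^2$, we obtain $D(E(T_L))\le\theta^2/4$. By (A.1), $\mathcal G\subseteq T_L$.

In the last step, $D(E(T_L\setminus\{i\}))$ is zero for inactive $i$ and at least $\theta^2$ for active $i$. Apply Lemma 2 with $k\le CLG$ and $t=5\log N$. Its additive error is at most $C'L^{3/2}\psi\sigma^2\le\theta^2/8$, because $\psi\le2\psi_{\rm c}$. Exactly the active nodes are therefore kept. At most $N$ rounds add any nodes, so the total failure probability is at most $N^{-2}+8N^{-4}\le1/N$. ∎

### A.2. The sample size barrier

Fix $J=[s_-,s_+]$ with $0<s_-<s_+$, and $\tau>0$. Consider functions, indexed by $d\to\infty$, of the form

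$$f(s)=\sum_{j=0}^K\frac{c_j}{1+t_js},\qquad t_j\in[0,\tau].$$

Call the sequence *$(J,\tau)$-negligible*, or simply negligible, if

$$K=O(\log d),\qquad\|c\|_1\to0,\qquad\sqrt d\,\sup_J|f|\to0.$$

**Lemma 3.**

(a) *If $\tau>1/s_--1/s_+$, there is a negligible sequence with $d^{1/4}f(0)\to\infty$.*

(b) *For any $\xi>0$ and $\tau=e^{1+2/\xi}/s_-$, there is a negligible sequence with $f(0)=d^{-\xi}$.*

*Proof.* (a) We use Fekete points, as in the theory of Zolotarev's problem (Saff and Totik, 1997).

*Change of variable.* Choose $\beta>0$ with $1/s_--\tau<2\beta<1/s_+$. For a small fixed $\gamma>0$, put

$$z(s)=\frac1{s-\gamma}-\beta,\qquad z(J)=[a,b].$$

For small $\gamma$ we have $a>\beta$ and $z_0:=-z(0)>b$. For $p\in[a,b]$, the equation $z(s)=-p$ has solution $s=-1/t(p)$, where

$$t(p)=\frac{p-\beta}{1-\gamma(p-\beta)}.$$

As $\gamma\to0$, the range of $t(p)$ tends to $[1/s_+-2\beta,\,1/s_--2\beta]\subset(0,\tau)$. We may therefore assume $t(p)\in(0,\tau)$. Comparing values at $s=\infty$ and $s=0$ gives

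$$\frac1{z(s)+p}=A_p+\frac{A'_p}{1+t(p)s},\qquad A_p=\frac1{p-\beta},\quad A_p+A'_p=\frac1{p-z_0}.\tag{A.3}$$

In particular, $A_p$ and $A'_p$ are bounded on $[a,b]$.

*Choice of points.* Let $w(p,p')=|p-p'|/(p+p')$, which is at most $(b-a)/(b+a)<1$ on $[a,b]^2$. For each $K$, choose $p_1,\dots,p_K\in[a,b]$ maximizing $\prod_{i<j}w(p_i,p_j)$, and call the maximum $\Pi_K>0$. Let

$$Q_K=\max_{p\in[a,b]}\prod_{j=1}^Kw(p,p_j)>0,\qquad\Pi_0=Q_0=1.$$

Appending a point to the optimal set of size $K-1$ gives $\Pi_K\ge\Pi_{K-1}Q_{K-1}$. Deleting $p_j$ from the optimal set of size $K$ gives $\Pi_K\le\Pi_{K-1}\prod_{i\ne j}w(p_i,p_j)$. Thus

$$\prod_{i\ne j}w(p_i,p_j)\ge Q_{K-1}\quad\text{for every }j.\tag{A.4}$$

Let $K$ be the first index with $Q_K\le d^{-1/4}$. Then $K=O(\log d)$, $K\to\infty$ and $Q_{K-1}>d^{-1/4}$.

*The function.* Define

$$R(z)=\prod_{j=1}^K\frac{z-p_j}{z+p_j}=1+\sum_{j=1}^K\frac{\rho_j}{z+p_j},\qquad f(s)=\frac{R(z(s))}{K^2d^{1/4}}.$$

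By (A.4), $|\rho_j|=2p_j/\prod_{i\ne j}w(p_i,p_j)\le2bd^{1/4}$. By (A.3), $f$ has the required form, with $t_0=0$, $t_j=t(p_j)$ and $\|c\|_1=O(1/K)$. Moreover,

$$\sup_J|f|\le K^{-2}d^{-1/2},\qquad d^{1/4}f(0)=K^{-2}\prod_j\frac{z_0+p_j}{z_0-p_j}\ge K^{-2}(1+a/z_0)^K\to\infty.$$

(b) Take $K=\lfloor(\xi/2)\log d\rfloor$, $t_j=\tau j/K$ and $f(s)=d^{-\xi}\prod_{j=1}^K(1+t_js)^{-1}$. The partial fraction coefficients satisfy $|c_j|=d^{-\xi}j^K/\{j!(K-j)!\}$. Hence $\|c\|_1\le d^{-\xi}(2e)^K\to0$. On $J$ we have $|f|\le(e/(\tau s_-))^K=O(1/d)$. ∎

**Lemma 4.** *Let $n\le\alpha d$ with $\alpha<1$ fixed. Suppose the interior of $J$ contains $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$ and $f$ is $(J,\tau)$-negligible. For $\omega=\pm1$ there is a prior $\pi_\omega$ on matrices $\Theta\succeq I_{d+2}$ with the following properties, uniformly in $n$.*

(i) *$\Theta_{11}=1+\|c\|_1$ and $\Theta_{12}=\omega f(0)$.*

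(ii) *$\|\Theta\|\le1+\tau+o(1)$ with probability $1-o(1)$.*

(iii) *The two mixtures $\int\mathcal N(0,\Theta^{-1})^{\otimes n}\,d\pi_\omega$ have total variation distance $o(1)$.*

*Proof.* Let $h_j=|c_j|^{1/2}$ and $g_j=\operatorname{sign}(c_j)h_j$. For $U=(u_0,\dots,u_K)\in\mathbb R^{d\times(K+1)}$, set

$$\ell_j=\big(\omega g_j,\ h_j,\ \sqrt{t_j/d}\;u_j\big)\in\mathbb R^{d+2},\qquad\Theta=I+\sum_j\ell_j\ell_j^\top.$$

This gives (i). Draw $U$ from the density proportional to $\det(\Theta)^{-n/2}\exp(-\frac12\sum_j\|u_j\|^2)$, which is integrable because $\Theta\succeq I$. The determinant cancels the one in the likelihood, a device due to Kiefer and Schwartz (1965).

*The mixture density.* Write the data matrix as $X=(x,y,Z)$, with $x,y\in\mathbb R^n$ and $Z\in\mathbb R^{n\times d}$. Put

$$S=ZZ^\top/d,\qquad v_j=\omega g_jx+h_jy,\qquad A_j=\sqrt{t_j/d}\,Z.$$

The joint density of $(U,X)$ is proportional to

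$$\exp\Big\{-\tfrac12\|X\|_F^2-\tfrac12\sum_j\big(\|u_j\|^2+\|v_j+A_ju_j\|^2\big)\Big\}.\tag{A.5}$$

Integrating out $U$, the density of $X$ is proportional to

$$e^{-\|X\|_F^2/2}\prod_j\det(I+t_jS)^{-1/2}\exp\big\{-\tfrac12v_j^\top(I+t_jS)^{-1}v_j\big\}.$$

Changing $\omega$ amounts to changing the sign of $x$, so $(y,Z)$ has the same law under both mixtures. Given $(y,Z)$, the vector $x$ is Gaussian with precision matrix

$$P=I+\sum_j|c_j|(I+t_jS)^{-1}\succeq I$$

and mean $-\omega P^{-1}f(S)y$. The total variation distance is therefore at most

$$\mathbb E\min\{1,\|f(S)y\|\}.\tag{A.6}$$

*The spectrum of $S$.* Given $U$, the covariance $\Theta^{-1}$ is the identity minus a positive semidefinite matrix of rank at most $K+1$. The covariance of a row of $Z$ thus has eigenvalues in $(0,1]$, and at least $d-K-1$ of them equal one. So $dS$ lies, in the semidefinite order, between standard Wishart matrices with $d-K-1$ and $d$ degrees of freedom. By (F1) and (F3), the event

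$$\mathcal E=\{\operatorname{spec}(S)\subset J,\ \|x\|^2\le2d,\ \|y\|^2\le2d\}$$

has probability $1-o(1)$. On $\mathcal E$ we have $\|f(S)y\|\le\sqrt{2d}\sup_J|f|\to0$. With (A.6), this proves (iii).

*The spectrum of $\Theta$.* By (A.5), given $X$ the $u_j$ are independent Gaussian vectors with covariances $(I+A_j^\top A_j)^{-1}\preceq I$. Their means are $-(I+A_j^\top A_j)^{-1}A_j^\top v_j$, of norm at most $\|v_j\|/2$. Hence, on $\mathcal E$,

$$\|\mathbb E(U\mid X)\|_F^2\le2d\|c\|_1=o(d).$$

The centered matrix $U-\mathbb E(U\mid X)$ becomes standard Gaussian after adding a conditionally independent centered Gaussian matrix. By Jensen's inequality and (F3), its expected operator norm is at most $(1+o(1))\sqrt d$. That norm is a 1-Lipschitz function of standard Gaussian variables, so Gaussian concentration gives $\|U\|^2\le(1+o(1))d$ with probability $1-o(1)$. Since $\|\Theta\|\le1+2\|c\|_1+\tau\|U\|^2/d$, claim (ii) follows. ∎

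*Proof of Theorem 2.* We first choose the parameters. For (a), note that

$$\frac1{(1-\sqrt\alpha)^2}-\frac1{(1+\sqrt\alpha)^2}=\frac{4\sqrt\alpha}{(1-\alpha)^2}.$$

By (4.1), we can choose $\alpha'\in(\alpha,1)$, an interval $J$ as in Lemma 4 for $\alpha'$, and $\tau$ with $1/s_--1/s_+<\tau<\kappa-1$. Take $f$ from Lemma 3(a) and put $h=1$.

For (b), choose any $\alpha'\in(\alpha,1)$ and a corresponding $J$. Take $f$ and $\tau$ from Lemma 3(b) with exponent $\xi/5$, and put $\kappa=\tau+2$ and $h=2\lceil G^{1-\xi}\rceil$. In both cases fix $\kappa'\in(1+\tau,\kappa)$.

Call nodes $1,\dots,G-h$ the core, and the next $h$ nodes ambiguous. Let $M$ be a set of at most $G/2$ core edges covering every core node, and let $e_0$ be another core edge. Let $d$ be the number of remaining core edges. Then $d\sim\binom G2$, so eventually $n\le\alpha'd$. Since $d\le G^2$, in both cases

$$Gf(0)^2/h\to\infty.\tag{A.7}$$

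Let $v$ be the unit vector with entries $h^{-1/2}$ on the edges joining node 1 to the ambiguous nodes. Identify $v$, the indicator $\mathbf 1_{e_0}$ and the indicators of the $d$ remaining core edges with the standard basis of $\mathbb R^{d+2}$. Draw $\Theta\sim\pi_\omega$. Let $\Sigma$ equal $\kappa'\Theta^{-1}$ on this subspace and the identity on its orthogonal complement. By Lemma 4(ii), $I\preceq\Sigma\preceq\kappa I$ with probability $1-o(1)$.

For both values of $\omega$, use the same means,

$$\mu_{-1}=0,\qquad\mu_1=\theta\mathbf 1_M+\frac\Delta2\Big(\mathbf 1_{e_0}-\frac{f(0)}{1+\|c\|_1}\,v\Big).$$

When $\Sigma\succeq I$, we have $\|B^\star\|\le\|\mu_1\|\le\Delta$. Every edge of $M$ has coefficient $\theta$, so all core nodes are active and meet the signal condition. By Lemma 4(i),

$$\langle B^\star,v\rangle=\frac{\Delta}{2\kappa'}(\omega-1)f(0),$$

and $B^\star$ has no other component outside the core edges.

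For $\omega=1$, the active set is exactly the core. For $\omega=-1$, each ambiguous node is also active, with norm $\Delta f(0)/(\kappa'\sqrt h)$. By (A.7), this is eventually at least $\theta$.

Both priors thus satisfy Assumptions 1 and 2 with probability $1-o(1)$, and their active sets differ in $h$ nodes. By Lemma 4(iii), the two laws of the data are $o(1)$ apart in total variation. Any output differs from one of the two active sets in at least $h/2$ nodes. Under one of the priors, it therefore makes at least $h/2$ errors with probability at least $1/2-o(1)$. This proves both parts. For Remark 2, use only $d=(1-o(1))s$ of the remaining core edges. ∎

### A.3. Lower bounds on the signal

**Lemma 5.** *Let $e_0$ be an edge, $M$ a set of at most $G/2$ other edges, and $R$ the set of remaining edges. There are $c_0=c_0(\kappa)>0$, $\sigma_0^2\ge\sigma^2/640$ and a randomized polynomial-time map with the following property. For every $b\in\mathbb R^R$ with $\|b\|\le c_0\Delta$, the map sends $Z\sim\mathcal N(b,\sigma_0^2I)$ to a dataset within total variation $1/20$ of one satisfying Assumption 1, with*

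$$B^\star=\theta\mathbf 1_M+s\mathbf 1_{e_0}+b,\qquad s\ge\Delta/4,\qquad\|B^\star\|\le\Delta.$$

*Proof.* Let $\Xi$ be an independent standard Gaussian $n\times|R|$ matrix. If $u\in\mathbb R^n$ and $\sigma_0\|u\|\le1$, then

$$uZ^\top+(I-\sigma_0^2uu^\top)^{1/2}\Xi\ \overset{d}{=}\ ub^\top+\Xi.\tag{A.8}$$

Suppose first that $1/m\ge\Delta^2/n$. Take $\Sigma=I$, $s=\Delta/4$ and $\sigma_0^2=1/m$. Let $u$ equal $n_{-1}/n$ on class $1$ and $-n_1/n$ on class $-1$, so that $\|u\|^2=m$. A data matrix with mean $uB^{\star\top}$ can then be generated using (A.8) on $R$ and direct simulation elsewhere.

Otherwise put $v=-4b/\Delta$, $\mu_{-1}=0$, and

$$\mu_1=\sqrt\kappa\,\Big(\theta\mathbf 1_M+\frac\Delta4\mathbf 1_{e_0}\Big),\qquad\Sigma=\sqrt\kappa\,(I+v\mathbf 1_{e_0}^\top)(I+\mathbf 1_{e_0}v^\top).$$

For small $c_0\le1/4$, we have $I\preceq\Sigma\preceq\kappa I$. Direct inversion gives the stated $B^\star$, with $s=\Delta(1+\|v\|^2)/4\le\Delta/2$. After centering and dividing by $\kappa^{1/4}$, column $e_0$ of the data is a standard Gaussian vector $y$. The columns in $R$ are $ub^\top+\Xi$ with $u=-4y/\Delta$.

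Draw $y$ and apply (A.8) with $\sigma_0^2=\Delta^2/(320n)$. This is possible unless $\|y\|^2>20n$, which has probability at most $1/20$. In both cases $\|B^\star\|^2\le(\frac12+\frac14+\frac1{16})\Delta^2$. ∎

*Proof of Theorem 1(b).* In Lemma 5, take $M$ and $e_0$ inside $\{1,\dots,G-1\}$, with $M$ covering these nodes. Compare $b=0$ with the following random alternative. Choose $i\ge G$ uniformly, and put independent, uniformly signed entries $\pm\theta/\sqrt{G-1}$ on the edges joining $i$ to $1,\dots,G-1$. For large $G$, $\|b\|=\theta\le c_0\Delta$. All the resulting models satisfy Assumption 2.

With $x=\theta^2/\sigma_0^2$, the chi-square divergence of the alternative law of $Z$ from the null law is

$$\frac{\cosh^{G-1}\{x/(G-1)\}-1}{N-G+1}\le\frac2N\exp\{\min(x,x^2/G)\}.$$

For small $c$ we have $x\le\psi/4$. Considering $G\le\log N$ and $G>\log N$ separately gives $\min(x,x^2/G)\le\frac12\log N$. The divergence is thus at most $2N^{-1/2}$, and the total variation distance is at most $1/10$ for large $G$. By Lemma 5, the two error probabilities of any rule sum to at least $0.9-2/20>2/3$. ∎

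*Proof of Theorem 3(b).* Take $M=\emptyset$ and $e_0=\{N-1,N\}$. For a planted clique $T\subseteq[N-2]$, let $b=\theta(k-1)^{-1/2}\mathbf 1_{E(T)}$. Then $\|b\|^2=k\theta^2/2\le c_0^2\Delta^2$. The model of Lemma 5 satisfies Assumption 2, with active set $T\cup\{N-1,N\}$.

It remains to generate $Z$ from the graph, following Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Let $\zeta=\theta/(\sigma_0\sqrt{k-1})$, and let $\phi_\zeta$ be the $\mathcal N(\zeta,1)$ density. For each present edge, sample from $\phi_\zeta$. For each absent edge, sample from the density proportional to $(2\phi_0-\phi_\zeta)_+$, by rejection from $\phi_0$. Fill the other coordinates from $\phi_0$, and multiply everything by $\sigma_0$.

Clique edges have exactly the required law. Before scaling, any other edge of the graph has density at least $\phi_0/(1+\varepsilon)$, where

$$\varepsilon=\int(\phi_\zeta-2\phi_0)_+\le\mathbb P\Big(\mathcal N(0,1)>\frac{\log2}\zeta-\frac\zeta2\Big)\le N^{-4}.$$

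The last inequality holds for small $c$, because $\zeta^2\le1280c/\log N$. The total variation error is at most $N^{-2}$. The rule therefore recovers $T$ with probability at least $2/3-1/20-N^{-2}\ge1/2$. ∎

*Proof of Proposition 1.* Let $d=\binom G2$. Given the training data, the signs are independent, with posterior means $a_e$. For $\gamma=n_1/d$ and a standard normal $g$,

$$\mathbb Ea_e^2=\mathbb E\{a_e\operatorname{sign}(B^\star_e)\}=\mathbb E\tanh(\gamma+\sqrt\gamma g)\le\gamma.$$

The chi-square divergence of the predictive law of a new class $1$ network from $\mathcal N(0,I)$ equals

$$\prod_e\{\cosh(1/d)+a_e^2\sinh(1/d)\}-1.$$

The factors are independent, so its expectation is at most $\exp\{(n_1+1)/d\}-1=o(1)$. The two predictive laws are therefore $o(1)$ apart in expected total variation. ∎
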